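\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,tikz}

\newcommand{\poa}{{\rm PoA}}
\newcommand{\spoa}{{\rm SPoA}}
\newcommand{\opt}{{\rm OPT}}
\newcommand{\soc}{{\rm sc}}
\newcommand{\cala}{{\cal A}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\sc Short proofs of bounds on the prices of anarchy of selfish square packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the selfish square packing game, squares are packed, parallel to the axes, into unit square bins, and the squares in a bin share its cost in proportion to their areas. Fernandes, Ferreira, Miyazawa and Wakabayashi proved that the asymptotic pure price of anarchy of this game lies between $2.3634$ and $2.6875$, and that the asymptotic strong price of anarchy lies between $2.076$ and $2.3605$. We give a short, self-contained proof of these four bounds. It also improves two of them: the pure price of anarchy is at least $2.3639$, and the strong price of anarchy is at most $7/3$. All the bounds hold whether the players decide that a set fits in a bin exactly or by the Next Fit Decreasing Height algorithm.
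\end{abstract}

\section{Introduction}

When the users of a shared resource choose for themselves where to go, they may settle into an arrangement that a central planner would find wasteful. Bin packing games are a simple setting in which to measure this waste. We deal with the game in which each player is a square, the bins are unit squares, and a player pays less when its bin is fuller.

The usual measure, due to Koutsoupias and Papadimitriou~\cite{KP}, is the \emph{price of anarchy} ($\poa$), which compares the worst Nash equilibrium with an optimal solution. Restricting to equilibria that resist coalitions gives the \emph{strong price of anarchy} ($\spoa$). Bil\`o~\cite{Bilo} introduced the one-dimensional packing game, whose price of anarchy lies between $1.6416$ and $1.6428$ by work of Yu and Zhang~\cite{YZ} and of Epstein and Kleiman~\cite{EK}. For squares, the main result of Fernandes, Ferreira, Miyazawa and Wakabayashi~\cite[Corollaries 3.11 and 4.5]{FFMW} is
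\[
2.3634\le\poa\le 2.6875 \qquad\text{and}\qquad 2.076\le\spoa\le 2.3605.
\]
Their upper bounds also cover players who test a move with the Next Fit Decreasing Height (NFDH) algorithm. Kohayakawa, Miyazawa and Wakabayashi~\cite{KMW} later treated hypercubes of large dimension.

Both upper bounds in~\cite{FFMW} rest on one lemma: if NFDH cannot add a square of side at most $1/3$ to a set of squares of side at most $1/2$, then that set has area at least~$4/9$. Mini, Miyazawa, Silva and Wakabayashi~\cite{MMSW} recently applied it to dynamic bin packing. We know of no proof other than the original one, which splits according to the number of squares of side above $1/3$, applies a theorem of Meir and Moser~\cite{MM} to three different rectangles, and estimates several quadratic polynomials in two or three variables.

We prove, for the exact game and for the game using NFDH, that
\[
2.3639\le\poa\le 43/16=2.6875 \qquad\text{and}\qquad 2.076\le\spoa\le 7/3 .
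\]
No outside result is used. There are three simplifications.
\begin{itemize}
\item The $4/9$ lemma follows from one sum over the levels of the packing and the inequality $(h-1/3)^2\ge0$.
\item The strong upper bound follows from one weight function. The proof in~\cite{FFMW} has two cases, each with further claims, and balances them at a root of a quartic equation. We use coalitions that already appear there, but apply them to squares that share a bin of an \emph{optimal} packing with a square of side above $1/2$. The two cases and the parameter then disappear.
\item The pure lower bound needs five sizes of squares, plus tiny ones to fill gaps. The bound $2.3634$ in~\cite{FFMW} relies on a packing with twelve sizes, quoted from Epstein and van Stee~\cite{ES}. The saving comes from allowing two sizes in one bin of the equilibrium.
\end{itemize}
The construction for the strong lower bound and the passage from the $4/9$ lemma to equilibria are those of~\cite{FFMW}. We include them, in condensed form, so that the proof is complete.

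\section{Problem definition and preliminaries}

An instance is a finite set of squares of side at most~$1$. A set of squares \emph{fits} in a bin if they can be placed in the unit square, parallel to the axes and with disjoint interiors. We write $a(X)$ for the total area of a set $X$, and $\opt$ for the least number of bins that hold the instance. The \emph{area of a bin} is the total area of its squares. As in~\cite{FFMW}, a square is \emph{small}, \emph{medium} or \emph{big} according as its side lies in $(0,1/3]$, $(1/3,1/2]$ or $(1/2,1]$. Two big squares never fit together.

The algorithm NFDH~\cite{CGJT} takes the squares in non-increasing order of side and places them from left to right in a \emph{level} of width~$1$. When the next square does not fit, it opens a new level on top. We let it run until all squares are placed. Let $h_1\ge\dots\ge h_t$ be the sides of the first squares of the levels, and let $H=h_1+\dots+h_t$. We say that NFDH \emph{packs} the set if $H\le1$. For every positive integer $k$,
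\begin{equation}\label{eq:grid}
\text{NFDH packs any set of at most $k^2$ squares of side at most $1/k$,}
\end{equation}
because every level but the last receives at least $k$ squares.

We use a classical grouping from the analysis of level packings~\cite{MoonM,MM}. For $1\le i<t$, let $Q_i$ be level $i$ with its first square removed and the first square of level $i+1$ added. The sets $Q_i$ are disjoint, and none contains the first square of level~$1$. The sides in $Q_i$ are at least $h_{i+1}$, and they add up to more than $1-h_i$ because a new level was opened. Hence
\begin{equation}\label{eq:level}
a(Q_i)>(1-h_i)\,h_{i+1}.
\end{equation}

The game depends on an algorithm $\cala$ that tries to pack a given set in one bin. We call $\cala$ \emph{admissible} if it succeeds on every set that NFDH packs, and only on sets that fit. Both NFDH and an exact algorithm are admissible; the latter gives the selfish square packing game proper. \emph{Throughout, $\cala$ is an arbitrary admissible algorithm.}

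A \emph{configuration} $p$ assigns a bin to each square, and $\soc(p)$ is the number of bins it uses. A square $y$ in a bin with contents $X$ pays $a(\{y\})/a(X)$ if $\cala$ packs $X$, and infinity otherwise. A configuration is a \emph{Nash equilibrium} if no square can pay less by moving alone to another bin. It is a \emph{strong Nash equilibrium} if no nonempty set of squares can move to a common bin, possibly an empty one, so that each of them pays less. In an equilibrium all costs are finite, since an empty bin is always available. The (asymptotic, pure) price of anarchy is
\[
\poa(\cala)=\limsup_{m\to\infty}\ \sup_p\ \frac{\soc(p)}{m},
\]
where $p$ ranges over the Nash equilibria of instances with $\opt=m$. The strong price of anarchy $\spoa(\cala)$ is defined in the same way with strong Nash equilibria.

Both lower bounds use the following standard fact. Its proof is the labelling argument familiar from the Erd\H{o}s--Szekeres theorem on monotone subsequences; for $k=3$, see also~\cite[Proposition~3.2]{Badger}.

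\begin{lemma}\label{lem:chain}
Let $k\ge2$. If a set of squares fits in a bin, and the sides of any $k$ of them add up to more than $1$, then it has at most $(k-1)^2$ squares.
\end{lemma}

\begin{proof}
Fix a packing. For a square $y$, let $u(y)$ be the largest number of squares in a sequence that ends at $y$ and in which each square lies entirely to the left of the next. Define $v(y)$ likewise with ``below''. The sides in such a sequence add up to at most $1$, so $u(y),v(y)\in\{1,\dots,k-1\}$. Any two squares are separated by a vertical or a horizontal line, so they get different pairs $(u,v)$.
\end{proof}

\section{Bounds for the pure price of anarchy}

\subsection{Lower bound}

As in~\cite{FFMW}, we start from full bins and regroup their squares by size. The new point is that three squares of side $1/3+\eps$ and one of side exactly $1/3$ leave no room for a fifth square of either size, although five squares of side $1/3$ fit beside a big square. Mixing items on both sides of a threshold is an old device in lower bounds for First Fit~\cite{JDUGG}.

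\begin{theorem}\label{thm:purelower}
For every admissible $\cala$, we have $\poa(\cala)\ge2.3639$.
\end{theorem}

\begin{proof}
Let $\eps=1/(168n)$ for a large integer $n$, and let $s_k=1/k+\eps$ for $k\in\{2,3,4,7\}$. In units of $1/168$, the sides $s_2,s_3,s_4,s_7$ exceed $84,56,42,24$ by $1/n$, and the side $1/3$ equals~$56$. The table below describes two bins in these units (see also Figure~\ref{fig:bins}). For each bin it lists boxes with disjoint interiors. Each box holds a single row or column of equal squares, starting at its lower left corner.
\[
\begin{array}{lcc|lcc}
\multicolumn{3}{c|}{\text{Bin I}}&\multicolumn{3}{c}{\text{Bin II}}\\
\text{box}&\text{number}&\text{side}&\text{box}&\text{number}&\text{side}\\ \hline
{[0,85]\times[0,85]}&1&s_2&{[0,85]\times[0,85]}&1&s_2\\
{[0,168]\times[112,168]}&3&1/3&{[0,125]\times[111,168]}&2&s_3\\
{[112,168]\times[0,112]}&2&1/3&{[111,168]\times[0,57]}&1&s_3\\
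{[0,112]\times[85,112]}&4&s_7&{[125,168]\times[83,168]}&2&s_4\\
{[85,112]\times[0,85]}&3&s_7&{[0,125]\times[85,111]}&5&s_7\\
&&&{[85,168]\times[57,83]}&3&s_7\\
&&&{[85,111]\times[0,57]}&2&s_7
\end{array}
\]
All corners lie on the grid of mesh $\eps$, so we can fill the rest of both bins with \emph{grains}, that is, squares of side~$\eps$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.025cm,y=0.025cm]
\draw (0,0) rectangle (168,168);
\foreach \px/\py/\sd/\lab in {0/0/84/{s_2},
 0/112/56/{\frac13},56/112/56/{\frac13},112/112/56/{\frac13},
 112/0/56/{\frac13},112/56/56/{\frac13},
 0/85/24/{s_7},24/85/24/{s_7},48/85/24/{s_7},72/85/24/{s_7},
 85/0/24/{s_7},85/24/24/{s_7},85/48/24/{s_7}}
 {\draw[fill=gray!20] (\px,\py) rectangle (\px+\sd,\py+\sd);
  \node at (\px+\sd/2,\py+\sd/2) {\scriptsize$\lab$};}
\end{tikzpicture}
\hspace{1.5cm}
\begin{tikzpicture}[x=0.025cm,y=0.025cm]
\draw (0,0) rectangle (168,168);
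\foreach \px/\py/\sd/\lab in {0/0/84/{s_2},
 0/111/56/{s_3},56/111/56/{s_3},111/0/56/{s_3},
 125/83/42/{s_4},125/125/42/{s_4},
 0/85/24/{s_7},24/85/24/{s_7},48/85/24/{s_7},72/85/24/{s_7},96/85/24/{s_7},
 85/57/24/{s_7},109/57/24/{s_7},133/57/24/{s_7},85/0/24/{s_7},85/24/24/{s_7}}
 {\draw[fill=gray!20] (\px,\py) rectangle (\px+\sd,\py+\sd);
  \node at (\px+\sd/2,\py+\sd/2) {\scriptsize$\lab$};}
\end{tikzpicture}
\caption{\label{fig:bins}Bins I and II. Grains fill the white regions.}
\end{figure}

The instance consists of the squares in $N$ copies of Bin~I and $5N$ copies of Bin~II. These bins are full, so $\opt=6N$. The grains have total area $\gamma N$, where $\gamma$ is rational and, as $n\to\infty$, tends to
\[
6-\frac64-\frac{20}9-\frac{10}{16}-\frac{57}{49}>0.4895 .
\]
Choose $N$ so that the following numbers of bins are integers, and regroup the squares into
\begin{quote}
$6N$ bins of type $2$, each with one square of side $s_2$;\\
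$5N$ bins of type $3$, each with three of side $s_3$ and one of side $1/3$;\\
$10N/9$ bins of type $4$, each with nine of side $s_4$;\\
$57N/36$ bins of type $7$, each with $36$ of side $s_7$;\\
$\gamma N$ bins full of grains.
\end{quote}
NFDH packs each of these bins, by~\eqref{eq:grid}. A bin of type $k$ has $(k-1)^2$ squares, and its area tends to $(1-1/k)^2$.

We check that this is a Nash equilibrium for large $n$. Grains cannot gain by moving, no square can join them, and no square gains by moving to an empty bin. Consider a move from a bin of type $j$ to a bin of type $k$. If $j\le k$, the latter would hold $(k-1)^2+1$ squares of side at least $1/k$, fewer than $k$ of them of side exactly $1/k$. Lemma~\ref{lem:chain} forbids this. If $j>k$, the square would end in a bin of smaller area than it had before, since for $j=3,4,7$ we have, respectively,
\[
\frac14+\frac19<\frac49,\qquad \frac49+\frac1{16}<\frac9{16},\qquad \frac9{16}+\frac1{49}<\frac{36}{49}.
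\]
As $N$ can be arbitrarily large,
$\poa(\cala)\ge\frac16\left(6+5+\frac{10}9+\frac{57}{36}+0.4895\right)>2.3639$.
\end{proof}

\subsection{Upper bound}

The next statement is Lemma~3.7 of~\cite{FFMW}, with a strict inequality. The idea of our proof is that each unit of height accounts for $2/3$ of a unit of area, apart from two losses of at most $1/9$.

\begin{lemma}\label{lem:49}
Let $X$ be a set with no big square, and let $y\notin X$ be a small square. If NFDH does not pack $X\cup\{y\}$, then $a(X)>4/9$.
\end{lemma}

\begin{proof}
Run NFDH on $X\cup\{y\}$, so that $H>1$, and let $s\le1/3$ be the side of~$y$. As no square is big, every level but the last has at least two squares, and so does every $Q_i$. We have
\[
a(Q_i)\ge\tfrac23h_{i+1}
\]
if $h_i\le1/3$, by~\eqref{eq:level}, and also if $h_{i+1}>1/3$, because $a(Q_i)\ge2h_{i+1}^2$.

This leaves at most one index $i$, for which $h_i>1/3\ge h_{i+1}$. For this index, $y$ comes after the first square of level $i$, so the second square of that level has side at least~$s$. The inequality $h^2\ge\frac23h-\frac19$, valid for every real $h$, gives
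\[
a(Q_i)\ge s^2+h_{i+1}^2\ge\tfrac23h_{i+1}-\left(\tfrac19-s^2\right).
\]
The same inequality gives $h_1^2\ge\frac23h_1-\frac19$. Since $\frac19-s^2\ge0$, whether or not the exceptional index exists we obtain
\[
a(X)+s^2\ \ge\ h_1^2+\sum_{i<t}a(Q_i)\ \ge\ \tfrac23H-\tfrac19-\left(\tfrac19-s^2\right)\ >\ \tfrac49+s^2. \qedhere
\]
\end{proof}

The following consequence is drawn as in~\cite[Theorem~3.8]{FFMW}.

\begin{lemma}\label{lem:two}
In a Nash equilibrium, at most two used bins have area at most $4/9$ and contain no big square.
\end{lemma}

\begin{proof}
Among three such bins there are two, with contents $X$ and $Y$ and $a(X)\ge a(Y)$, such that both contain a small square or neither does. Let $y$ be a smallest square of $Y$. In the first case, NFDH packs $X\cup\{y\}$ by Lemma~\ref{lem:49}. In the second, $X$ consists of at most three medium squares, and NFDH packs $X\cup\{y\}$ by~\eqref{eq:grid}. So $y$ gains by joining $X$, a contradiction.
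\end{proof}

We count bins with weights, as is customary in bin packing~\cite{JDUGG}.

\begin{theorem}\label{thm:pureupper}
For every admissible $\cala$, every Nash equilibrium $p$ satisfies $\soc(p)\le\frac{43}{16}\opt+2$.
\end{theorem}

\begin{proof}
Give weight $1$ to each big square, and give every other square $9/4$ times its area. By Lemma~\ref{lem:two}, all but at most two bins used by $p$ have weight at least~$1$. A bin of an optimal packing has weight at most $1+\frac94\cdot\frac34=\frac{43}{16}$ if it contains a big square, and at most $\frac94$ otherwise.
\end{proof}

\begin{corollary}
For the selfish square packing game with any admissible algorithm $\cala$, in particular an exact algorithm or NFDH, $2.3639\le\poa(\cala)\le2.6875$.
\end{corollary}

\section{Bounds for the strong price of anarchy}

\subsection{Lower bound}

The construction below is that of~\cite[Theorem~4.2]{FFMW}.

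\begin{theorem}\label{thm:stronglower}
For every admissible $\cala$, we have $\spoa(\cala)\ge2.076$.
\end{theorem}

\begin{proof}
Fix $r$. For $1\le i\le r$, let $q_i=2^i-1$ and $\sigma_i=2^{r-i}/(2^r-1)>2^{-i}$. Start with one square of side $\sigma_1$. For $i=2,\dots,r$, an L-shaped layer of $2q_i-1$ squares of side $\sigma_i$ extends the square region of side $q_{i-1}\sigma_{i-1}=(q_i-1)\sigma_i$ to one of side $q_i\sigma_i$. Since $q_r\sigma_r=1$, this tiles a bin.

Take $N$ copies of the tiling, where $N$ is a multiple of every $q_i^2$; thus $\opt=N$. Regroup the squares of side $\sigma_i$ into bins of $q_i^2$ squares each. NFDH packs these bins by~\eqref{eq:grid}, as $q_i\sigma_i\le1$.

Suppose that a coalition gains by moving, and let $y$ be a smallest member, of side $\sigma_i$. By Lemma~\ref{lem:chain} with $k=2^j$, it cannot join the $q_j^2$ squares of a bin with $j>i$. So all sides in its new bin are multiples of $\sigma_i$. Cut the squares of that bin into squares of side $\sigma_i$. By Lemma~\ref{lem:chain} with $k=2^i$, there are at most $q_i^2$ pieces, so $y$ does not gain. Hence the configuration is a strong Nash equilibrium.

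Letting $N$ and then $r$ grow, we get $\spoa(\cala)\ge\sum_{i\ge1}(2q_i-1)/q_i^2$. The first seven terms add up to more than $2.0604$. The $i$th term is at least $2/(q_i+1)=2^{1-i}$, so the others add up to at least $1/64>0.0156$.
\end{proof}

\subsection{Upper bound}

The worst optimal bins in the proof of Theorem~\ref{thm:pureupper} contain a square of weight~$1$. In a strong equilibrium, we can lower the factor $9/4$ to $16/9$ for almost everything else in those bins.

\begin{theorem}\label{thm:strongupper}
For every admissible $\cala$, every strong Nash equilibrium $p$ satisfies $\soc(p)\le\frac73\opt+3$.
\end{theorem}

\begin{proof}
Call a square \emph{poor} if its bin in $p$ has area at most $9/16$. Then
\begin{equation}\label{eq:poor}
\text{NFDH packs no set of poor squares of total area above $9/16$,}
\end{equation}
since such a set would gain by moving to an empty bin. Fix an optimal packing. Let $Z$ be the set of poor squares that are not big and that share their optimal bin with a poor big square. We apply~\eqref{eq:poor} three times to bound $a(Z)$.

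\begin{itemize}
\item[(a)] \emph{$Z$ has at most two medium squares.} Each of them fits with some poor big square, so its side is at most $1-b$, where $b$ is the least side of a poor big square. NFDH would pack that big square and any three of them in two levels, with area above $\frac14+\frac39>\frac9{16}$.

\item[(b)] \emph{$Z$ has at most eight squares with side in $(1/4,1/3]$.} NFDH would pack any nine of them, by~\eqref{eq:grid}, and their area would exceed $9/16$.

\item[(c)] \emph{The squares of $Z$ with side at most $1/4$ have total area at most $9/16$.} Otherwise NFDH does not pack them. Run it on a minimal subset that it does not pack. By minimality, it packs this subset without its first square. By~\eqref{eq:level}, this smaller set has area at least $\sum_{i<t}a(Q_i)\ge\frac34(H-h_1)>\frac9{16}$.
\end{itemize}
Hence $a(Z)\le\frac24+\frac89+\frac9{16}<2$.

Now give weight $1$ to each poor big square. Give every other poor square $9/4$ times its area, and every square that is not poor $16/9$ times its area. As $p$ is a Nash equilibrium, Lemma~\ref{lem:two} shows that all but at most two of its used bins have weight at least~$1$.

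An optimal bin with no poor big square has weight at most $\frac94<\frac73$. An optimal bin whose contents $X$ include a poor big square has weight at most
\[
1+\frac{16}9\cdot\frac34+\left(\frac94-\frac{16}9\right)a(X\cap Z)\ \le\ \frac73+\frac12\,a(X\cap Z).
\]
Summing over the optimal bins gives $\soc(p)-2\le\frac73\opt+\frac12a(Z)<\frac73\opt+1$.
\end{proof}

\begin{corollary}
For the selfish square packing game with any admissible algorithm $\cala$, in particular an exact algorithm or NFDH, $2.076\le\spoa(\cala)\le7/3<2.3605$.
\end{corollary}

\section{Concluding remarks}

The proofs above do not determine either price of anarchy. The upper bounds use only the sets that NFDH packs, so an analysis that exploits exact repacking might do better for the exact game. On the other side, the equilibrium of Theorem~\ref{thm:purelower} mixes two sizes only in its bins of type~$3$, and it was chosen to be easy to check. It would be interesting to know how far mixed bins can raise the lower bound, for squares and for hypercubes of a fixed dimension.

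\end{document}
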